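# Newton's Iteration for the 2-norm Trust Region Subproblem: the Worst Case up to an Additive Constant in Each Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trial step of a 2-norm trust region algorithm for nonlinear equations is usually found by applying Newton's method to a scalar equation for the multiplier. Yuan (1994) observed that this iteration, started from zero, takes polynomial time. We determine its largest possible number of iterations, in exact arithmetic and without safeguards. The parameters are the number of variables $n\ge2$, a bound $\kappa\ge2$ on the condition number of $J^TJ$, where $J$ is a Jacobian of full column rank, and the relative tolerance $\epsilon\le1/2$ on the step length.

The answer changes form at $\epsilon=\kappa^{-2/3}$. Let $X=\ln(\kappa\epsilon^{3/2})$. If $X\le0$, the number is $\log_{27/8}\kappa+\log_2(1+|X|)$ up to an absolute additive constant, whatever $n$ is. If $X\ge0$, it is $\log_{9/4}(1/\epsilon)+(n-1)\log_3(1+X)$ up to an additive term that is bounded for each $n$. A refined formula has error $O(n)$.

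**Key words:** trust region, secular equation, Newton's method, complexity.

## 1. Introduction

Let $F\in\Re^m$ be the residual of a system of nonlinear equations at the current point, and let $J\in\Re^{m\times n}$ be its Jacobian. We consider the subproblem

$$\min\ \|F+Jd\|_2\qquad\text{s. t.}\quad\|d\|_2\le\Delta. \tag{1.1}$$

Assume that $J$ has full column rank and that the Gauss–Newton step is longer than $\Delta$. Put $s(\sigma)=-(J^TJ+\sigma I)^{-1}J^TF$. The solution of (1.1) is $s(\sigma^*)$, where $\sigma^*$ is the positive zero of

$$\psi(\sigma)=\frac1{\|s(\sigma)\|_2}-\frac1\Delta .$$

The standard way to find $\sigma^*$ is the iteration

$$\sigma_0=0,\qquad\sigma_{k+1}=\sigma_k-\psi(\sigma_k)/\psi'(\sigma_k), \tag{1.2}$$

which costs one matrix factorization per step. We stop at the first index $N$ such that

$$(1-\epsilon)\|s(\sigma_N)\|_2\le\Delta. \tag{1.3}$$

Newton's method for $\psi$ goes back to Reinsch (1971) and Hebden (1973), and it underlies the algorithms of Moré (1978), Gay (1981) and Moré and Sorensen (1983). Since $\psi$ is concave, the iterates increase to $\sigma^*$, and the final convergence is quadratic. It is also well known that progress can be slow near the so-called hard case (see Conn, Gould and Toint (2000)). Gould, Robinson and Thorne (2010) give variants of higher order. Ye (1992, 1994) obtains doubly logarithmic bounds for a different algorithm, which combines Newton's method with a binary search.

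For (1.2) itself, Yuan (1994, Section 2.1) shows that each step halves $|\psi|$ or $\psi'$, and concludes that the time is polynomial. If $J^TJ$ has condition number at most $\kappa$, his argument gives $N\le\log_2(\kappa/\epsilon)+1$. The inequality of Radzik (1992) for Newton's method on concave functions (see also Dadush et al. (2020), Lemma 3.1) improves this to $\log_4(\kappa/\epsilon)+1$. These arguments use only concavity and the range of $\psi'$, so they take no account of the dimension.

We ask for the true number of iterations, and whether more variables make it larger. Let $W_n(\kappa,\epsilon)$ be the largest value of $N$ over all subproblems with at most $n$ variables and ${\rm cond}(J^TJ)\le\kappa$. Throughout the paper, arithmetic is exact, $n\ge2$, $\kappa\ge2$ and $0<\epsilon\le1/2$. Write

$$L=\ln\kappa,\qquad E=\ln\frac1\epsilon,\qquad X=L-\frac32E,\qquad\ell=\ln\Big(2+\frac nE\Big).$$

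We prove that

$$W_n=\log_{27/8}\kappa+\log_2(1+|X|)+O(1)\qquad\text{if }\epsilon\le\kappa^{-2/3}, \tag{1.4}$$

$$W_n=\log_{9/4}\frac1\epsilon+(n-1)\log_3\Big(1+\frac X{n\ell}\Big)+O(n)\qquad\text{if }\epsilon\ge\kappa^{-2/3}, \tag{1.5}$$

where the implied constants are absolute. Thus for each $n$ the worst case is known up to a bounded number of iterations, for all $\kappa$ and $\epsilon$. Below the threshold $\kappa^{-2/3}$, two variables are essentially as hard as any number. Above it, each further variable adds about $\log_3(1+X)$ iterations. We have found no published formula of this precision, even for $n=2$.

Section 2 compares one Newton step with the map $y\mapsto y^3+\frac32y^2$. The bases $27/8$ and $9/4$ come from the fixed point $1/2$ of this map, and the bases 2 and 3 come from its behaviour at zero and at infinity. Section 3 gives upper bounds that hold in every dimension, and Section 4 gives the upper bound that depends on $n$. Matching examples are constructed in Section 5, and Section 6 contains some remarks.

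## 2. Properties of the Iteration

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $z_+=\max(z,0)$ and

$$\alpha=\ln\tfrac94,\qquad\beta=\ln\tfrac{27}8=\tfrac32\alpha .$$

### 2.1. The Secular Function

Let $\lambda_1<\dots<\lambda_r$, with $r\le n$, be those eigenvalues of $J^TJ$ whose eigenspaces are not orthogonal to $J^TF$. Put $t=\sigma+\lambda_1$ and $\mu_i=\lambda_i-\lambda_1$. There are $\gamma_i>0$ such that

$$\frac{\|s(\sigma)\|_2^2}{\Delta^2}=S(t)\equiv\sum_{i=1}^r\frac{\gamma_i}{(t+\mu_i)^2}. \tag{2.1}$$

Conversely, every such function arises from (1.1), with $J={\rm diag}(\sqrt{\lambda_i})$, $F_i=\sqrt{\gamma_i/\lambda_i}$ and $\Delta=1$. Define

$$p=S^{-1/2},\qquad D(t)=\sum_{i=1}^r\frac{\gamma_i}{(t+\mu_i)^3},$$

so that $p'=p^3D$. Iteration (1.2) becomes

$$t_0=\lambda_1,\qquad t_{k+1}=\mathcal N(t_k),\qquad\mathcal N(t)=t+\frac{1-p(t)}{p'(t)},$$

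and (1.3) becomes $1-p(t_N)\le\epsilon$. Let $t^*$ be the solution of $p(t)=1$. If $r=1$, then $p$ is linear and $N\le1$. We therefore assume that $r\ge2$, and also that $N\ge1$.

The concavity in the next lemma is classical. The estimate of $p''$ in part (c) is what leads to the exact constants.

**Lemma 2.1** *For $t>0$ the following statements hold.*

*(a) $p''<0$ and $0<tp'\le p$.*

*(b) $p'(u)\ge(\sum\gamma_i)^{-1/2}\ge p'(t)\,t/(t+\mu_r)$ for all $u>0$.*

*(c) $t^3p'(t)$ and $t^4|p''(t)|$ are nondecreasing.*

**Proof** Put $x_i=1/(t+\mu_i)\le1/t$ and $w_i=\gamma_ix_i^2/S$. Let $\bar x=\sum w_ix_i$ and $v_l=\sum w_i(x_i-\bar x)^l$. From $x_i'=-x_i^2$ and $w_i'=2w_i(\bar x-x_i)$ we obtain

$$p'=p\bar x,\qquad p''=-3pv_2, \tag{2.2}$$

which gives (a). The function $p'$ decreases to the limit $(\sum\gamma_i)^{-1/2}$, and $tp'\le p\le(t+\mu_r)(\sum\gamma_i)^{-1/2}$. This gives (b).

The function $t^3p'$ is the product of the nondecreasing functions $p^3$ and $t^3D$. Finally, differentiating $v_2=\frac12\sum_{i,j}w_iw_j(x_i-x_j)^2$ gives $v_2'=-4\bar xv_2-4v_3$. Since $v_3\le(1/t-\bar x)v_2$, we have

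$$(\ln|p''|)'=-3\bar x-4v_3/v_2\ge\bar x-4/t\ge-4/t .$$

This completes the proof of (c). □

For $0<t<t^*$, concavity gives $\mathcal N(t)<t^*$. Also $\mathcal N'=(1-p)|p''|/p'^2>0$, so $\mathcal N$ is increasing on $(0,t^*)$. From $tp'\le p$ and $\mathcal N(t)-t=S(\sqrt S-1)/D$ we have

$$\frac t{p(t)}\le\mathcal N(t)\le t+\frac{S(t)(S(t)-1)}{2D(t)}. \tag{2.3}$$

### 2.2. One Newton Step

Denote the error, the slope and the relative step length by

$$\eta_k=1-p(t_k),\qquad d_k=p'(t_k),\qquad y_k=\frac{t_{k+1}-t_k}{t_k}=\frac{\eta_k}{t_kd_k}.$$

Put $a_k=\eta_{k+1}/\eta_k$ and $b_k=d_{k+1}/d_k$. Both ratios lie in $(0,1)$, and

$$y_{k+1}=\frac{y_ka_k}{(1+y_k)b_k}. \tag{2.4}$$

By Lemma 2.1(c), the number

$$\xi_k=\ln\frac{t_{k+1}^3d_{k+1}}{t_k^3d_k}=\ln\big(b_k(1+y_k)^3\big)$$

is nonnegative. We also need the functions

$$f(y)=y^3+\tfrac32y^2,\qquad G(y)=\frac{3+2y}{2(3+3y+y^2)} .$$

Note that $f$ is increasing and convex for $y\ge0$, with $f(\frac12)=\frac12$ and $f'(\frac12)=\frac94$. Also $G(\frac12)=\frac8{19}$ and $yG(y)\le1$.

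**Lemma 2.2** *With $y=y_k$, we have*

$$1-a_k\ge\frac{2+y}{2(1+y)^2},\qquad\text{that is,}\qquad a_k\le\frac{y(3+2y)}{2(1+y)^2}, \tag{2.5}$$

$$y_{k+1}\le yG(y)\Big(\frac1{b_k}-1\Big)\le f(y), \tag{2.6}$$

$$y_{k+1}\ge e^{-\xi_k}y(1+y)^2-\tfrac12y(2+y)\ge f(y)-\xi_k\,y(1+y)^2 . \tag{2.7}$$

**Proof** Since $\eta_k=yt_kd_k$,

$$1-a_k=\frac1y\int_0^y\frac{p'(t_k(1+x))}{d_k}\,dx .$$

By Lemma 2.1(c), the integrand lies between $(1+x)^{-3}$ and $e^{\xi_k}(1+x)^{-3}$. The mean of $(1+x)^{-3}$ over $[0,y]$ is $(2+y)/(2(1+y)^2)$. The lower estimate of the integrand gives (2.5). The upper estimate gives (2.7), because (2.4) reads $y_{k+1}=e^{-\xi_k}y(1+y)^2a_k$.

Now put $\rho(x)=t_k|p''(t_k(1+x))|/d_k$. Then

$$1-b_k=\int_0^y\rho(x)\,dx,\qquad a_k=\int_0^y\Big(1-\frac xy\Big)\rho(x)\,dx .$$

The function $(1+x)^4\rho(x)$ is nondecreasing, while $1-x/y$ is decreasing. Chebyshev's integral inequality with the weight $(1+x)^{-4}$ therefore gives

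$$\frac{a_k}{1-b_k}\le\frac{\int_0^y(1-x/y)(1+x)^{-4}dx}{\int_0^y(1+x)^{-4}dx}=(1+y)G(y). \tag{2.8}$$

Together with (2.4), this is the first inequality of (2.6). The second follows from $1/b_k\le(1+y)^3$. □

Radzik's inequality is $a_k+b_k\le1$. Since $\frac12<(1+y)G(y)<1$, inequality (2.8) strengthens it for the secular function. Equality holds in (2.5) and (2.8) when $y=\frac12$, $a_k=\frac49$ and $b_k=\frac8{27}$.

## 3. Bounds for All Dimensions

By (2.6), once $y_k\le1/4$, the same is true at all later iterations. Let $M$ be the largest $k<N$ with $y_k>1/4$, and let $M=0$ if there is none. If $M\ge1$, then $y_0,\dots,y_M$ all exceed $1/4$. Put

$$R=\ln(\eta_M/\epsilon)\in(0,E),\qquad\Lambda=L-M\beta,\qquad P_k=\Big(\ln\frac{1+y_k}{3/2}\Big)_+ .$$

The iterations after the $M$-th converge quadratically.

**Lemma 3.1** $N\le M+\log_2(1+R)+4$.

**Proof** Either $N=M+1$ or $y_{M+1}\le1/4$. In the second case, (2.6) gives $\frac74y_{k+1}\le(\frac74y_k)^2$ for $k>M$, and (2.5) gives $a_k\le\frac74y_k$. Hence $\eta_{M+2+j}\le\eta_M(7/16)^{2^j}$ for $j\ge0$. This is at most $\epsilon$ when $j=\lceil\log_2(1+R)\rceil+1$. □

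During the earlier iterations a single step may reduce the slope by a factor as mild as $4/5$. The next lemma shows that, on average, the factor is no milder than $8/27$.

**Lemma 3.2** *We have*

$$\sum_{k=0}^M(\tfrac12-y_k)_+\le1, \tag{3.1}$$

*and, for $0\le k_0\le M$,*

$$\frac12\sum_{k=k_0+1}^MP_k\le\frac{27}{19}\Big(\ln\frac{d_{k_0}}{d_M}-(M-k_0)\beta\Big)+3.3 . \tag{3.2}$$

**Proof** Both claims are trivial if $M=0$, and (3.2) is trivial if $k_0=M$. For $\frac14<y<\frac12$, the convexity of $f$ and $f(\frac14)=\frac7{64}$ give

$$\tfrac12-f(y)\ge\tfrac{25}{16}\big(\tfrac12-y\big).$$

So the positive terms of (3.1) increase geometrically and are less than $1/4$. Their sum is at most $25/36$.

The function $z\mapsto\ln(e^z-1)$ is concave, and its tangent at $\beta$ gives

$$\ln\Big(\frac1{b_k}-1\Big)\le\ln\frac{19}8+\frac{27}{19}\Big(\ln\frac1{b_k}-\beta\Big). \tag{3.3}$$

With $u=1+y$ we have

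$$-\frac{G'(y)}{G(y)}=\frac{2u^2+2u-1}{(2u+1)(u^2+u+1)} .$$

This lies in $(0,1]$ for $u\ge1$. It is at least $1/(2u)$ for $u\ge3/2$, since then $2u^3+u^2-5u-1>0$. Integrating from $y=\frac12$, we find

$$\ln\big(\tfrac{19}8G(y_k)\big)\le-\tfrac12P_k+(\tfrac12-y_k)_+ .$$

Therefore (2.6) and (3.3) imply that

$$\ln y_{k+1}-\ln y_k\le-\tfrac12P_k+(\tfrac12-y_k)_++\frac{27}{19}\Big(\ln\frac1{b_k}-\beta\Big). \tag{3.4}$$

For the first step we use $yG(y)\le1$ instead, and obtain

$$\ln y_{k_0+1}\le\ln\frac{19}8+\frac{27}{19}\Big(\ln\frac1{b_{k_0}}-\beta\Big).$$

Add this to (3.4) for $k_0<k<M$. Since $y_M>1/4$, we have $\frac12P_M\le\ln(4y_M)$. Now (3.2) follows from (3.1) and $\ln\frac{19}8+1+\ln4<3.3$. □

By Lemma 2.1(b), $d_0/d_M\le\kappa$. Thus (3.2) with $k_0=0$ shows that

$$\Lambda\ge-2\beta,\qquad\sum_{k=1}^MP_k\le3\Lambda_++7 . \tag{3.5}$$

**Theorem 3.3** *In every dimension,*

$$N\le\log_{27/8}\kappa+\log_2(1+E)+6, \tag{3.6}$$

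$$N\le\log_{27/8}\kappa+\log_2\big(1+(-X)_+\big)+C . \tag{3.7}$$

**Proof** By (3.5), $M\le L/\beta+2$. Hence (3.6) follows from Lemma 3.1.

To prove (3.7), we estimate $\eta_M$. Suppose that $M\ge1$. Inequality (3.2) with $k_0=1$ gives $d_M\le Cd_1e^{-M\beta}$. Moreover,

$$y_Mt_M\le t_{M+1}\le t_1(3/2)^M\exp\Big(\sum_{k=1}^MP_k\Big),\qquad t_1d_1\le p(t_1)<1 .$$

Since $\eta_M=y_Mt_Md_M$, it follows from (3.5) that

$$\ln\eta_M\le-M\alpha+C(1+\Lambda_+).$$

This also holds if $M=0$. Because $M\alpha=\frac23(L-\Lambda)$, we obtain

$$0<R\le-\tfrac23X+C(1+\Lambda_+). \tag{3.8}$$

Now Lemma 3.1 gives

$$N\le\frac L\beta+\log_2\big(1+(-X)_+\big)+\Big[\log_2(1+\Lambda_+)-\frac\Lambda\beta\Big]+C .$$

The term in square brackets is bounded above, since $\Lambda\ge-2\beta$. □

## 4. A Bound for a Given Dimension

When $t_k$ lies well inside a gap $(\mu_j,\mu_{j+1})$, the relative steps follow the map $f$ closely. The next lemma makes this precise.

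**Lemma 4.1** *The indices $0\le k<M$ can be divided into at most $n-1$ blocks of consecutive positive indices, and at most $Cn$ other indices, so that on each block*

$$\sum\xi_k\le\ln1200 . \tag{4.1}$$

**Proof** We may assume that $M\ge1$. For $1\le j<r$ let

$$I_j=\{k\le M:\ \mu_j\le t_k\le\mu_{j+1}/30\}.$$

Since $t_{k+1}>\frac54t_k$ for $k\le M$, each interval $(\mu_{j+1}/30,\mu_{j+1})$ contains at most 16 of the points $t_0,\dots,t_M$. If $t_{k_0}\ge\mu_r$ with $k_0\le M$, then $d_{k_0}/d_M\le2$ by Lemma 2.1(b), and (3.2) gives $M-k_0\le2$. So at most $Cn$ indices lie outside the sets $I_j$.

Write $I_j=\{k',\dots,k''\}$. Discard it if it has at most three elements. Otherwise take $\{k'+1,\dots,k''-2\}$ as a block, and put $u=t_{k'+1}$ and $v=t_{k''-1}$. The sum in (4.1) is then the logarithm of

$$\frac{v^3p'(v)}{u^3p'(u)}=\Big(\frac{S(u)}{S(v)}\Big)^{3/2}\frac{v^3D(v)}{u^3D(u)} . \tag{4.2}$$

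Split $S=S_1+S_2$ and $D=D_1+D_2$, where the first parts contain the terms $i\le j$. Let $\Gamma=\sum_{i\le j}\gamma_i$. For $t\ge\mu_j$,

$$\Gamma/4\le t^2S_1(t)\le\Gamma,\qquad\Gamma/8\le t^3D_1(t)\le\Gamma .$$

On $(0,\mu_{j+1}/30]$, each of $S_2$ and $D_2$ varies by a factor of at most $(31/30)^3<9/8$.

By (2.3), $u^2\ge t_{k'}^2S(t_{k'})\ge\Gamma/4$, so that $S_1(u)\le4$. As $S(v)>1$, we have

$$S(u)\le4+\tfrac98S_2(v)\le6S(v). \tag{4.3}$$

By (2.6), $b_{k''-1}\le1/(1+y_{k''})<4/5$. Since $p'=p^3D$ and $p$ is increasing, this implies $D(t_{k''})\le\frac45D(v)$. Therefore

$$D_2(v)\le\tfrac98D_2(t_{k''})\le\tfrac9{10}D(v).$$

Hence $v^3D(v)\le10\,v^3D_1(v)\le10\Gamma$, while $u^3D(u)\ge\Gamma/8$. With (4.3), this shows that (4.2) is at most $80\cdot6^{3/2}<1200$. □

For $z\ge0$ define

$$H(z)=(n-1)\log_3\Big(1+\frac z{n\ell}\Big).$$

This function is increasing, and $H'\le2$ because $\ell\ge\ln2$.

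**Theorem 4.2** *If $X\ge0$, then every subproblem with at most $n$ variables satisfies*

$$N\le\log_{9/4}(1/\epsilon)+H(X)+Cn . \tag{4.4}$$

**Proof** Let $Z=\max(2500,n/E)$, so that $\ln Z\ge\ell/2$. If $k$ belongs to a block and $y_k\ge2500$, then (2.7) and (4.1) give

$$y_{k+1}/50\ge(y_k/50)^3 . \tag{4.5}$$

In particular, $y_k$ increases from there to the end of the block. We count three kinds of block indices, using the fact that

$$\sum_{k<M}\ln(1/a_k)=\ln(\eta_0/\eta_M)\le E-R . \tag{4.6}$$

First consider the indices with $y_k<2500$. In each block they form an initial segment $k_1,\dots,k_2$. By (2.7) and the convexity of $f$,

$$y_{k+1}-y_k\ge\tfrac54(y_k-\tfrac12)-C\xi_k,\qquad k_1\le k\le k_2 .$$

Sum these inequalities, and use $y_{k_2+1}\le f(2500)$, (4.1) and (3.1). This shows that

$$\sum_{k=k_1}^{k_2}(y_k-\tfrac12)_+\le C .$$

The bound on $a_k$ in (2.5) is at most $\frac49\max(1,2y_k)$. Hence

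$$\alpha\le\ln(1/a_k)+2(y_k-\tfrac12)_+ .$$

By (4.6), all blocks together contain at most $(E-R)/\alpha+Cn$ indices of the first kind.

Secondly, consider the indices with $2500\le y_k<Z$. These occur only if $Z=n/E$. For each of them, (2.5) gives

$$\ln(1/a_k)\ge1-a_k\ge\frac1{2(1+y_k)}\ge\frac E{4n}.$$

By (4.6), there are at most $4n$ of them.

Thirdly, suppose that a block contains $i\ge1$ indices with $y_k\ge Z$. By (4.5), the last of these satisfies

$$P_k\ge\ln(y_k/50)\ge3^{i-1}\ln(Z/50)\ge3^{i-1}\ell/4 .$$

Hence $i\le\log_3(1+\Pi/\ell)+3$, where $\Pi$ is the sum of $P_k$ over the block. There are at most $n-1$ blocks. By (3.5) and the concavity of the logarithm, there are at most $H(\Lambda_+)+Cn$ indices of the third kind.

Adding the three counts and the indices outside the blocks, we have

$$M\le(E-R)/\alpha+H(\Lambda_+)+Cn . \tag{4.7}$$

Put $z=E/\alpha-M$, so that $\Lambda=X+\beta z$. If $z\le0$, then $\Lambda_+\le X$. In this case (4.4) follows from (4.7) and Lemma 3.1, because $\log_2(1+R)-R/\alpha$ is bounded above.

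If $z>0$, then $H(\Lambda)\le H(X)+2\beta z$, and (4.7) gives

$$1+R\le Cn(1+z)(1+H(X)).$$

Lemma 3.1 now shows that

$$N\le E/\alpha+[\log_2(1+z)-z]+\log_2(1+H(X))+\log_2n+C,$$

which again implies (4.4). □

## 5. Examples of Slow Convergence

In both examples $t_0=\lambda_1=1$. Because $\mathcal N$ is increasing, $t_k\le\tau<t^*$ implies $t_{k+j}\le\mathcal N^j(\tau)$. So it is enough to estimate the iteration from convenient comparison points.

### 5.1. Two Variables

Let $\mu=\kappa-1\ge1$ and

$$S(t)=\frac1{t^2}+\frac{\mu^2}{(t+\mu)^2}. \tag{5.1}$$

This corresponds to $J={\rm diag}(1,\sqrt\kappa)$, $F=(1,\mu/\sqrt\kappa)^T$ and $\Delta=1$.

**Lemma 5.1** *If $X\le0$, then*

$$W_2(\kappa,\epsilon)\ge\log_{27/8}\kappa+\log_2(1+|X|)-C .$$

**Proof** The root $t^*$ for (5.1) satisfies $t^3=(t+\mu)^2/(t+2\mu)$. Hence $\mu/2\le t^{*3}\le t^*+\mu$, which gives

$$(\mu/2)^{1/3}\le t^*\le2\mu^{1/3}.$$

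Since $S(1.1)>1$, the point $\tau=t^*/1.1$ exceeds 1.

For $1\le t<t^*$ we have $S-1\le t^{-2}$ and $D\ge t^{-3}$. So (2.3) gives $\mathcal N(t)\le\frac32t+\frac12$, and $t_k+1\le2(3/2)^k$. Thus $t_{k_0}\le\tau$ for

$$k_0=\Big\lfloor\log_{3/2}\frac{\tau+1}2\Big\rfloor\ge\log_{27/8}\kappa-C .$$

On $[\tau,t^*]$ we have $1\le S\le2$. By Lemma 2.1(b) and (2.2),

$$\frac1\kappa\le p'\le D\le\frac C\kappa,\qquad|p''|=\frac{3\mu^4}{S^{5/2}t^4(t+\mu)^4}\ge c\kappa^{-4/3}.$$

Therefore, on this interval,

$$t^*-\mathcal N(t)=\frac1{p'(t)}\int_t^{t^*}(t^*-u)|p''(u)|\,du\ge\frac{c\,(t^*-t)^2}{t^*}.$$

It follows that $1-\mathcal N^j(\tau)/t^*\ge\exp(-C2^j)$ for $j\ge0$. Since $1-p(t)\ge(t^*-t)/\kappa$, there is an absolute constant $C_0$ such that

$$\eta_{k_0+j}\ge\kappa^{-2/3}\exp(-C_02^j).$$

If $|X|\ge2C_0$, take $j=\lfloor\log_2(|X|/(2C_0))\rfloor$. Then $C_02^j<\frac23|X|=E-\frac23L$, so $\eta_{k_0+j}>\epsilon$. Hence $N>k_0+j$, as required.

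If $|X|<2C_0$, apply the case just proved with $\kappa e^{-2C_0}$ in place of $\kappa$, provided that this number is at least 2. If it is less than 2, then $\kappa$ and $|X|$ are bounded and the claim is trivial. □

### 5.2. More Variables

The second example has one phase in which $y_k$ stays near $1/2$, followed by $n-1$ phases in which it is repeatedly cubed. Put

$$q=n-1,\qquad\omega=\min(1,E/q),\qquad K=21/\sqrt\omega .$$

Given an integer $i\ge1$, let $Q=K^{3^i-1}$, and for $1\le j\le q+1$ define

$$\delta_j=\epsilon\,e^{\omega(q+1-j)},\qquad\nu_j=\delta_1^{-1/2}Q^{j-1}.$$

Note that $\epsilon\le\delta_j\le1$ and $Q\ge441$. With $\mu=9\nu_{q+1}/\epsilon$, we take

$$S(t)=\frac1{t^2}+\sum_{j=2}^q\frac{\omega\delta_j\nu_j^2}{(t+\nu_j)^2}+\frac{(1+7\epsilon)\mu^2}{(t+\mu)^2}. \tag{5.2}$$

**Lemma 5.2** *If*

$$q(3^i-1)\ln K\le X-\ln10, \tag{5.3}$$

*then $W_n(\kappa,\epsilon)\ge(E-\omega q)/\alpha+qi-C$.*

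**Proof** Example (5.2) has $n$ variables. Its condition number is $1+\mu\le10\epsilon^{-3/2}Q^q$, which is at most $\kappa$ by (5.3).

For $t\le\nu_{q+1}$, the last term of (5.2) is at least

$$(1+7\epsilon)(1-2\epsilon/9)\ge1+6\epsilon\ge(1-\epsilon)^{-2}.$$

So $1-p(t)>\epsilon$, and the iteration cannot stop while $t_k\le\nu_{q+1}$. We also note that

$$\sum_{l>j}\omega\delta_l\le\frac{\omega\delta_j}{e^\omega-1}\le\delta_j . \tag{5.4}$$

For $1\le t\le\nu_1$ we have $D\ge t^{-3}$ and $S-1\le t^{-2}+8\delta_1$, where $\delta_1=\nu_1^{-2}\le t^{-2}$. Hence (2.3) gives

$$\mathcal N(t)\le\tfrac32t\,(1+9t^{-2})(1+8t^2/\nu_1^2). \tag{5.5}$$

Let $\tau_0=1$, and let $\tau_{k+1}$ be the right-hand side of (5.5) at $t=\tau_k$. Let $k_0$ be the last index with $\tau_{k_0}\le\nu_1$. Then $t_k\le\tau_k$ for $k\le k_0$.

Since $\tau_{k+1}\ge\frac32\tau_k$, the sums of $\tau_k^{-2}$ and of $\tau_k^2/\nu_1^2$ over $k\le k_0$ are at most $9/5$. Thus $\nu_1<\tau_{k_0+1}\le C(3/2)^{k_0}$, and

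$$t_{k_0}\le\nu_1,\qquad k_0\ge\log_{3/2}\nu_1-C=(E-\omega q)/\alpha-C .$$

Now let $1\le j\le q$ and $\nu_j\le t\le\nu_{j+1}$. For $l\le j$, the $l$-th term of (5.2) is at most

$$\delta_l\nu_l^2/t^2\le\delta_j(e/Q^2)^{j-l}.$$

So the first $j$ terms add up to at most $2\delta_j$. With (5.4), this gives $S-1\le10\delta_j$ and $S\le11$. The $j$-th term alone gives $D\ge\omega\delta_j\nu_j^2/(8t^3)$. Therefore, by (2.3),

$$\mathcal N(t)\le t+\frac{440\,t^3}{\omega\nu_j^2}\le\frac{K^2t^3}{\nu_j^2}.$$

By induction, $\mathcal N^l(\nu_j)\le\nu_jK^{3^l-1}$ for $l\le i$. In particular $\mathcal N^i(\nu_j)\le\nu_{j+1}$. Hence $t_{k_0+qi}\le\nu_{q+1}$, and $N>k_0+qi$. □

### 5.3. The Worst Case

We can now prove the main result.

**Theorem 5.3** *There is an absolute constant $C$ such that the following statements hold for all $n\ge2$, $\kappa\ge2$ and $0<\epsilon\le1/2$. If $\epsilon\le\kappa^{-2/3}$, then*

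$$\big|\,W_n(\kappa,\epsilon)-\log_{27/8}\kappa-\log_2(1+|X|)\,\big|\le C. \tag{5.6}$$

*If $\epsilon\ge\kappa^{-2/3}$, then*

$$\Big|\,W_n(\kappa,\epsilon)-\log_{9/4}\frac1\epsilon-(n-1)\log_3\Big(1+\frac X{n\ell}\Big)\Big|\le Cn. \tag{5.7}$$

**Proof** Estimate (5.6) follows from (3.7), Lemma 5.1 and $W_n\ge W_2$. The upper bound in (5.7) is Theorem 4.2.

For the lower bound, note that $3\le\ln K\le5\ell$. Suppose first that $X\ge\ln10+2q\ln K$, and let $i$ be the largest integer satisfying (5.3). Then $i\ge1$ and $X-\ln10\ge X/2$. Hence

$$i\ge\log_3\Big(1+\frac X{n\ell}\Big)-C,$$

and the bound follows from Lemma 5.2, since $\omega\le1$.

Otherwise $X\le Cn\ell$, so that $H(X)\le Cn$. Lemma 5.1 with $X=0$ then gives

$$W_n(\kappa,\epsilon)\ge W_2(\epsilon^{-3/2},\epsilon)\ge\log_{9/4}(1/\epsilon)-C,$$

which is enough. □

For fixed $n$, the factor $n\ell$ lies between two positive constants. So it may be omitted from (5.7) at the cost of an error that is bounded for each $n$. This is the form stated in the abstract.

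The threshold also appears in the leading term when the dimension is unrestricted. Let $W_\infty=\sup_nW_n$, which is finite by (3.6).

**Corollary 5.4** *Fix $\theta>0$, put $\epsilon=\kappa^{-\theta}$, and let $\kappa\to\infty$. For every fixed $n\ge2$,*

$$\lim\frac{W_n}{\ln\kappa}=\frac{\min(\theta,2/3)}{\ln(9/4)} .$$

*If $\theta\ge2/3$, then $W_\infty/\ln\kappa$ has the same limit. If $\theta<2/3$, then*

$$\frac\theta{\ln(9/4)}<\liminf\frac{W_\infty}{\ln\kappa}\le\limsup\frac{W_\infty}{\ln\kappa}<\frac1{\ln(27/8)} .$$

**Proof** The first two claims follow from Theorem 5.3. Let $\theta<2/3$, so that $X=(1-\frac32\theta)L\to\infty$.

Apply Lemma 5.2 with $i=2$ and $q=\lfloor\min(E,X/25)\rfloor$. Then $\omega=1$ and $K=21$, and (5.3) holds for large $\kappa$, because $8\ln21<25$. We obtain

$$W_\infty\ge E/\alpha+(2-1/\alpha)q-C .$$

As $2>1/\alpha$ and $q/L$ has a positive limit, the left inequality follows.

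On the other hand, (3.8) shows that $\Lambda\ge cX$ for every subproblem with $N\ge1$ and $r\ge2$, once $\kappa$ is large. By Lemma 3.1,

$$W_\infty\le(L-cX)/\beta+\log_2(1+E)+4,$$

which gives the right inequality. □

## 6. Discussion

The analysis divides Newton's iteration for the multiplier into three kinds of phases:

- **Linear.** The shift $t_k$ grows by the factor $3/2$, while the error falls by $4/9$ and the slope by $8/27$.
- **Cubing.** The relative step is cubed at each iteration. This can happen once between each pair of consecutive eigenvalues.
- **Quadratic.** The iteration converges quadratically to the root.

The slope can fall by a factor of at most $\kappa$ in total, and a linear phase that reduces the error to $\epsilon$ uses up a factor $\epsilon^{-3/2}$ of this. The dimension matters only when something is left over, which explains the threshold $\epsilon=\kappa^{-2/3}$.

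Only the form (2.1) was used. Hence the results also hold for a quadratic model with any symmetric Hessian $B$, if the unsafeguarded iteration starts from a point $\sigma_0$ at which $B+\sigma_0I$ is positive definite and the step is too long. In that case $\kappa$ bounds the condition number of $B+\sigma_0I$.

For (1.2), the end of the slow phases can be recognized without knowing any eigenvalue. The inequality $\sigma_{k+1}\le\frac54\sigma_k$ implies $y_k\le1/4$, after which the argument of Lemma 3.1 applies. The slow phases can also be avoided by a binary search, following the idea of Ye (1992, 1994). The root lies between $t_0/p(t_0)$ and $\kappa t_0/p(t_0)$. If $\lambda_1$ and $\kappa$ are known, then $\log_2L+C$ bisections of $\ln t$ give a point with $t\le t^*\le\frac54t$, and at most $\log_2(1+E)+C$ Newton steps remain.

Apart from the constant in (3.6), our additive constants are large, and we have not tried to reduce them. Formula (5.7) is not informative when $n$ is so large that its error term dominates. In particular, we have not determined the limit of $W_\infty/\ln\kappa$ for $\epsilon=\kappa^{-\theta}$ with $\theta<2/3$, nor shown that it exists.
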